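# On the Accuracy and Consistency of Likelihood Procedures

Claude

*Autonomous unpublished manuscript*

## Summary

A likelihood procedure is an estimator which uses only the sample size and the likelihood function, known up to a constant factor. Consider independent, identically distributed observations and a compact connected parameter set in the unit ball of Hilbert space. We determine, up to constants, the best accuracy that a likelihood procedure can guarantee over all models whose Hellinger distance is within a factor two of the given distance. A Bayes procedure attains it, but it can be much worse than the accuracy of unrestricted estimators. For a $D$-dimensional ball, confidence $1-\delta$ and large $n$, the squared error is of order $D\log(D/\delta)/n$ instead of $(D+\log(1/\delta))/n$. For sets with metric entropy of order $r^{-\gamma}$, $\gamma<2$, the rate is $n^{-1/2+\gamma/4}$ instead of $n^{-1/(2+\gamma)}$.

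For the class of identifiable models on a compact metric space which are 1-Lipschitz in total variation, a consistent likelihood procedure exists if and only if some prior satisfies a condition of SCHWARTZ. As a consequence, no likelihood procedure on $[0,1]$ is consistent both under WALD's conditions and under SCHWARTZ's Kullback–Leibler conditions.

## 1. Introduction

Maximum likelihood estimators, and Bayes estimators for a prior chosen without reference to the experiment, obey the likelihood principle [6]: proportional likelihood functions lead to the same estimate, whatever experiments produced them. This paper asks what the best procedure of that kind can do.

In 1949 WALD [16] gave conditions for the consistency of maximum likelihood, and BAHADUR [1] later showed how it can fail. In 1965 SCHWARTZ [15] compared the two methods. She proved that Bayes estimators are consistent under a Kullback–Leibler condition (her theorem 6.2), and also under a condition on the prior mass of total variation balls of radius $o(1/n)$ (her theorem 6.3). She also gave a model satisfying WALD's conditions in which a Bayes estimator fails. Each method thus fails in problems where consistent estimation is possible. One would like to know whether some better use of the likelihood function avoids both failures.

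In 1973 LE CAM [12] constructed estimators whose accuracy depends only on the Hellinger geometry of the model; see also BIRGÉ [3] and BARAUD and BIRGÉ [2]. These estimators do not obey the likelihood principle. Bayes estimators reach the same rates under additional conditions of Kullback–Leibler type [4, 9], for which KLEIJN and ZHAO [10] study substitutes. Negative results such as those of BIRGÉ and MASSART [5] concern particular estimators.

The closest earlier result on all likelihood procedures is that of ROBINS and RITOV [14], developed in [13]. In a sampling model with an infinite dimensional nuisance parameter, they show that estimators which ignore the known design cannot be uniformly consistent for a mean. Here the whole parameter is estimated, and matching upper and lower bounds are obtained for general parameter sets.

Section 3 puts the argument of SCHWARTZ's theorem 6.3 into quantitative form. That argument counts prior mass only in a ball whose points the sample cannot tell apart, and so appears wasteful. Section 4 contains the main result: over the models with a given compact connected Hellinger geometry, no likelihood procedure improves on it, apart from constants. Section 5 evaluates the bounds in examples. Section 6 proves a converse of her theorem 6.3, valid for all likelihood procedures, over the models with a given modulus of continuity in total variation.

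## 2. Basic assumptions and definitions

Let $(\Theta,d)$ be a compact metric space with diameter $\Delta$ and closed balls $B(\theta,r)$. A *model* is a family of probability measures $P_\theta$, $\theta\in\Theta$, with specified jointly measurable densities $p_\theta(x)$. The sample space may vary from one model to another. Observations are independent and identically distributed, and a sample has likelihood function $L(\theta)=\prod_{i\le n}p_\theta(x_i)$.

**Definition 1.** *A likelihood procedure $T$ assigns to each $n$ and each function $L:\Theta\to[0,\infty)$ a probability measure $T_n(L)$ on $\Theta$, with $T_n(cL)=T_n(L)$ for all $c>0$. It is consistent at $\theta$ in a given model if $d(T_n,\theta)\to0$ in $P_\theta$ probability.*

Here $T_n$ also denotes an estimate drawn from $T_n(L)$. We assume only that $T_n(L)$ is measurable in the sample in each model considered. The *Bayes procedure* for a prior $\lambda$ takes $T_n(L)$ to be the posterior $L\,d\lambda/\int L\,d\lambda$, or $\lambda$ when this is undefined.

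Put $\|P-Q\|=\int|p-q|$ and $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The affinity $\int\sqrt{pq}=1-h^2/2$ is multiplicative over products, and $h^2$ is subadditive. For $0\le\psi\le1$ we have the standard inequalities

$$|E_P\psi-E_Q\psi|\le h,\qquad E_P\psi\le 2E_Q\psi+2h^2,\qquad E_P\psi+E_Q(1-\psi)\ge\tfrac12\Big(\int\sqrt{pq}\Big)^2. \tag{1}$$

An *instrument* is a model with finitely many outcomes, written $g=(g_y(\theta))$. As in COX's example [8], a *mixture* selects one of several models with probabilities $w_k$ not depending on $\theta$, and reports the selection and an observation from the selected model. The likelihood is proportional to that in the selected model. Squared Hellinger distances, total variation distances and Kullback–Leibler divergences in a mixture are the $w_k$-weighted sums of those in its components.

For a radius $r$ which will be clear from the context, write

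$$\varphi_c(\theta)=\min\{1,\,(2-d(\theta,c)/r)^+\}.$$

This function is $1/r$-Lipschitz, equals 1 on $B(c,r)$, and vanishes when $d(\theta,c)\ge2r$.

In sections 3 to 5, $\Theta$ is a compact subset of the unit ball of $\ell^2$ with the norm distance. Any Hellinger compact family of densities is of this form, through $p\mapsto\sqrt p$. Let $\mathscr H$ be the class of all models such that

$$\tfrac12 d(s,t)\le h(P_s,P_t)\le 2d(s,t)\qquad(s,t\in\Theta).$$

**Definition 2.** *The best likelihood accuracy $\varepsilon^*(n,\delta)$ is the infimum of those $\varepsilon$ for which some likelihood procedure satisfies $P_\theta\{d(T_n,\theta)>\varepsilon\}\le\delta$ for every $\theta$ and every model in $\mathscr H$.*

A set is *$r$-separated* if its points are at mutual distances at least $r$. Let $N(r,\rho)$ be the largest size of an $r$-separated subset of a ball $B(\theta,\rho)$ of $\Theta$, and let $N(r)=N(r,\Delta)$. Define

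$$\rho^*(m,r)=\sup\{\rho\in[0,\Delta]:\ \log N(r,\rho)\ge m\rho^2\}.$$

## 3. Schwartz's argument and the accuracy of Bayes procedures

The method of this section is that of SCHWARTZ [15, theorem 6.3] and LE CAM [12]. The true distribution of the sample is replaced by a nearby one which carries prior mass.

**Lemma 3.1:** *Let $T$ be the Bayes procedure for a discrete prior with masses $\lambda_t$. Let $s$ be an atom with $d(\theta,s)\le r$, and let $F$ be a set of atoms. In every model of $\mathscr H$ and for every $\rho>0$,*

$$P_\theta\{d(T_n,\theta)>\rho+r\}\le 8nr^2+\frac{2\lambda(F^c)}{\lambda_s}+\sum_{t\in F,\ d(s,t)>\rho}\sqrt{\lambda_t/\lambda_s}\;e^{-nd(s,t)^2/8}.$$

*Proof:* The probability $P_s\{T_n=t\}$ is the integral over the sample space of $\lambda_tL(s)L(t)/\sum_u\lambda_uL(u)$. The denominator is at least $\lambda_sL(s)$, so the probability is at most $\lambda_t/\lambda_s$. For $t\ne s$ the denominator is also at least $2\sqrt{\lambda_s\lambda_tL(s)L(t)}$, which gives the bound $\frac12\sqrt{\lambda_t/\lambda_s}\,e^{-nd(s,t)^2/8}$. Use the first bound off $F$ and the second on $F$. Then pass from $s$ to $\theta$ by the second inequality of (1), noting that $h^2(P_\theta^n,P_s^n)\le4nr^2$. ∎

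**Theorem 3.1:** *Let $\Theta$ be connected, $n\Delta^2\ge1$, $0<\delta<1$ and $r=\frac14\sqrt{\delta/n}$. The Bayes procedure for the uniform prior on a maximal $r$-separated set satisfies*

$$P_\theta\{d(T_n,\theta)>2\rho^*(n/48,r)\}\le\delta$$

*for every $\theta$ and every model in $\mathscr H$.*

*Proof:* Put $m=n/48$ and $\rho^*=\rho^*(m,r)$. By connectedness, the distance from an endpoint of a diameter takes every value in $[0,\Delta]$. Hence $N(r,\rho)\ge\lfloor\rho/r\rfloor+1$ for $\rho\le\Delta$. In particular $\rho^*\ge r$.

There is nothing to prove if $\rho^*=\Delta$, so let $\rho^*<\rho\le\Delta$. Then $\log N(r,\rho')<m\rho'^2$ for every $\rho'\ge\rho$. Taking $\rho'=\rho$ gives $m\rho^2>\log2$, hence $\rho>5/\sqrt n$, and then

$$y:=e^{-m\rho^2}<r/\rho<\sqrt\delta/20.$$

Apply lemma 3.1 with $F$ the support of the prior, grouping the points $t$ according to $2^k\rho<d(s,t)\le2^{k+1}\rho$. Since $\rho+r\le 2\rho$,

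$$P_\theta\{d(T_n,\theta)>2\rho\}\le\frac\delta2+\sum_{k\ge0}e^{4^{k+1}m\rho^2-6\cdot4^km\rho^2}=\frac\delta2+\sum_{k\ge0}y^{2\cdot4^k}\le\delta .$$

Let $\rho$ decrease to $\rho^*$. ∎

When the entropy is polynomial, one prior serves for all $n$ and $\delta$.

**Theorem 3.2:** *Suppose that $\log N(r)\le C_0r^{-\gamma}$ for $r\le1$, where $\gamma>0$. There are a prior and a constant $C$ such that the Bayes procedure satisfies*

$$P_\theta\{d(T_n,\theta)>Cn^{-1/2}(n/\delta)^{\gamma/4}\}\le\delta$$

*for all $n$, all $\delta\in(0,1)$, all $\theta$ and all models in $\mathscr H$.*

*Proof:* For $k\ge0$ let $F_k$ be a maximal $2^{-k}$-separated set. Choose $A>0$ with $(A-C_0)2^\gamma\ge A+1$. Put mass $\exp(-A2^{k\gamma})$ at each point of $F_k$, add over $k$, and normalize.

Fix $k$ and put $y=2^{k\gamma}$. Apply lemma 3.1 with $s\in F_k$, $r=2^{-k}$, $F=F_0\cup\dots\cup F_k$ and $n\rho^2=8(C_0+A+2)y$. We have

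$$\lambda(F^c)/\lambda_s\le e^{Ay}\sum_{i\ge0}e^{-(A+1)2^{i\gamma}y}=O(e^{-y}).$$

The sum over $F$ is at most a constant times $(k+1)e^{(C_0+A)y-n\rho^2/8}$, which is also $O(e^{-y})$. Since $e^{-y}=O(4^{-k})$, the whole bound is at most $C_1n4^{-k}$, with $C_1\ge 8$ independent of $n$ and $k$. Take the least $k$ for which this is at most $\delta$. Then $\rho+r\le Cn^{-1/2}(n/\delta)^{\gamma/4}$. ∎

## 4. A matching bound for all likelihood procedures

**Theorem 4.1:** *Let $\Theta$ be a compact connected subset of the unit ball of $\ell^2$. If $n\Delta^2\ge1$ and $0<\delta\le1/18$, then*

$$\tfrac14\,\rho^*\!\left(27n,\ 48\sqrt{\delta/n}\right)\ \le\ \varepsilon^*(n,\delta)\ \le\ 2\,\rho^*\!\left(n/48,\ \tfrac14\sqrt{\delta/n}\right).$$

Apart from constants, the best likelihood accuracy therefore solves

$$n\varepsilon^2=\log N(\sqrt{\delta/n},\,\varepsilon).$$

The corresponding equation of LE CAM and BIRGÉ has $N(\varepsilon/2,\varepsilon)$ on the right.

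The lower bound starts from the *Gaussian model*, in which an observation is a sequence of independent $N(2\theta_k,1)$ variables. Its density with respect to the law at $0$ is

$$p_\theta(x)=\exp\Big(2\sum_kx_k\theta_k-2|\theta|^2\Big),$$

taken to be zero when the series diverges. Here $h^2=2(1-e^{-d^2/2})$, so $d/2\le h\le d$. For all $x$, $a$, $b$ and $\theta$,

$$p_\theta(x+2(b-a))=p_\theta(x)\,e^{4\langle b-a,\theta\rangle}. \tag{2}$$

To each observation we add an independent side observation which is almost always blank. On rare occasions it reports that $\theta$ lies in one of two small balls, and it weights them so as to cancel the factor in (2). A statistician who knows the experiment can disregard this report. A likelihood procedure sees only the product.

**Lemma 4.1:** *Let $\Theta'\subset\Theta$ be compact and connected, let $8r\le\rho\le\operatorname{diam}\Theta'$, and let $z=n\rho^2\ge1$. Suppose that a ball of $\Theta'$ of radius $\rho$ contains a $4r$-separated set of at least $e^{27z}$ points. For every likelihood procedure there are a point $c\in\Theta'$ and an instrument $g$ on $\Theta$, some of whose outcomes are called signals, with the following properties.*

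*(i) The instrument is constant on $B(c,r)$, where the signals have total probability $1/2$. They have probability zero at points farther than $2r$ from $\Theta'$.*

*(ii) $h(g(s),g(t))\le|\varphi_c(s)-\varphi_c(t)|+\sqrt2\,e^{-z}d(s,t)/r$ for all $s,t\in\Theta$.*

*(iii) Let $L$ be the likelihood of a Gaussian sample of size $n$ drawn under $c$. Let $Y$ be drawn independently from $g(c)$, conditioned to be a signal. Then the estimate drawn from $T_n(Lg_Y)$ is at distance at least $\rho/4$ from $c$ with probability at least $1/2$.*

*Proof:* The given ball contains two points at distance at least $\rho$. Indeed, either it is all of $\Theta'$, or by connectedness it contains a point at distance exactly $\rho$ from its center. One of the two points, call it $b$, is at distance at least $\rho/2$ from half or more of the separated set. We obtain $4r$-separated points $a_1,\dots,a_M$ of $\Theta'$ with

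$$M\ge e^{26z},\qquad \rho/2\le d(a_j,b)\le2\rho .$$

At any point at most one of $\varphi_b,\varphi_{a_1},\dots,\varphi_{a_M}$ is nonzero. Put

$$R_j(\theta)=\exp\big(4n\langle b-a_j,\theta-b\rangle-5z\big).$$

Then

$$R_j(b)=e^{-5z},\qquad \log R_j\ \text{ is }\ (8z/\rho)\text{-Lipschitz}. \tag{3}$$

Since $2r\le\rho/4$, it follows that $R_j\le e^{-3z}$ on $B(b,2r)$ and $R_j\ge e^{-23z}$ on $B(a_j,2r)$.

Consider the following $M+1$ instruments. The instrument with center $a_j$ has one signal, of probability

$$\tfrac12\big(\varphi_{a_j}^2+R_j\varphi_b^2\big). \tag{4}$$

The instrument with center $b$ has signals $j=1,\dots,M$, of probabilities

$$\tfrac1{2M}\big(\varphi_b^2+\varphi_{a_j}^2/R_j\big). \tag{5}$$

In each case the signals have total probability at most $1/2$, and one further outcome takes the remaining probability. All these instruments satisfy (i), with $c$ the center.

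They also satisfy (ii). Let $v(\theta)$ be the vector of square roots of the signal probabilities. Since $x\mapsto\sqrt{1-x^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$, we have $h(g(s),g(t))\le\sqrt2\,|v(s)-v(t)|$. Now $\sqrt2\,v=\varphi_cv_0+u$, where $v_0$ is a fixed unit vector. In case (4), $u$ has the single coordinate $\varphi_b\sqrt{R_j}$. In case (5), it has the coordinates $\varphi_{a_j}/\sqrt{MR_j}$.

Each such coordinate is a function $\varphi$ times a positive factor. By (3) the logarithm of the factor is $z/(2r)$-Lipschitz, and the factor is at most $e^{-3z/2}$ where $\varphi\ne0$. The coordinate is therefore Lipschitz with constant

$$e^{-3z/2}(1+z/2)/r\le e^{-z}/r.$$

At most two coordinates of $u(s)-u(t)$ are nonzero, and (ii) follows.

It remains to find one instrument which satisfies (iii). Adding $2(b-a_j)$ to each member of a sample drawn under $a_j$ gives a sample drawn under $b$. By (2), their likelihoods $L$ and $L'$ satisfy $L'\propto LR_j$. Consequently

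$$L\,\big(\varphi_{a_j}^2+R_j\varphi_b^2\big)\ \propto\ L'\,\big(\varphi_b^2+\varphi_{a_j}^2/R_j\big). \tag{6}$$

The estimate thus has the same distribution for the two sides of (6). Let $\kappa_j$ be the probability that it lies at distance at least $\rho/4$ from $b$. If every $\kappa_j\ge1/2$, the instrument with center $b$ satisfies (iii). If some $\kappa_j<1/2$, the instrument with center $a_j$ does, because $d(a_j,b)\ge\rho/2$. ∎

*Proof of theorem 4.1:* The upper bound is theorem 3.1. For the lower bound, first take two points at distance $\rho=\min(\Delta,n^{-1/2})$. In any model with $h\le d$ their samples have affinity at least $1/2$. By the last inequality of (1), under one of them the error is at least $\rho/2$ with probability at least $1/16$. Hence

$$\varepsilon^*(n,\delta)\ge\tfrac12\min(\Delta,n^{-1/2}). \tag{7}$$

Now put $r=3\sqrt{\delta/n}$, and let $0<\rho\le\Delta$ satisfy $\log N(16r,\rho)\ge27n\rho^2$. We must show that $\varepsilon^*(n,\delta)\ge\rho/4$. By (7) we may assume that $n\rho^2\ge1$. Since $N(16r,\rho)\ge2$, we have $\rho\ge8r$. So lemma 4.1 applies with $\Theta'=\Theta$.

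Let the side observation come from $g$ with probability $r^2$ and be blank otherwise. By (ii), the Gaussian model with this addition satisfies

$$d^2/4\le h^2\le d^2+(1+\sqrt2/e)^2d^2\le4d^2,$$

so it belongs to $\mathscr H$. Since $nr^2\le1/2$, the probability that $g$ is used exactly once is $nr^2(1-r^2)^{n-1}\ge nr^2/2$. By (i) and (iii),

$$P_c\{d(T_n,c)\ge\rho/4\}\ge nr^2/8>\delta .\qquad∎$$

The Gaussian model can be replaced by any model with bounded likelihood ratios.

**Theorem 4.2:** *Let $(p_\theta)$ be a model with positive densities and $p_s\le\Lambda p_t$ for all $s,t$. Let $d$ be its Hellinger distance, and assume that $(\Theta,d)$ is compact and connected. Let $0<\delta\le1/(900\Lambda^2)$ and*

$$0<\varepsilon<\tfrac14\rho^*\big(54\Lambda^2n,\ 48\sqrt{\delta/n}\big).$$

*For every likelihood procedure, one can add to each observation an independent side observation, blank except with probability at most $9\delta/n$, so that the enlarged model belongs to $\mathscr H$ and $P_\theta\{d(T_n,\theta)>\varepsilon\}>\delta$ for some $\theta$.*

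*Proof:* For $a,b\in\Theta$ define

$$Z_{ab}(\theta)=\int\frac{p_bp_\theta}{p_a},\qquad q^{ab}_\theta=\frac{p_bp_\theta}{p_aZ_{ab}(\theta)} .$$

Then $q_a^{ab}=p_b$ and $Z_{ab}\ge1/\Lambda$. By the Cauchy–Schwarz inequality,

$$|Z_{ab}(s)-Z_{ab}(t)|=\Big|\int\frac{(p_b-p_a)(p_s-p_t)}{p_a}\Big|\le4\Lambda\,d(a,b)\,d(s,t).$$

So $\log Z_{ab}$ is $4\Lambda^2d(a,b)$-Lipschitz. The map $\theta\mapsto\sqrt{p_bp_\theta/p_a}$ into $L^2$ is $\sqrt\Lambda$-Lipschitz and has norm at least $\Lambda^{-1/2}$. Normalizing it gives $h(q_s^{ab},q_t^{ab})\le2\Lambda d(s,t)$.

Repeat lemma 4.1 with $z=2\Lambda^2n\rho^2$ and $R_j\propto(Z_{a_jb}/Z_{ba_j})^n$, scaled so that $R_j(b)=e^{-5z}$. Then (3) holds, and hence so do (i) and (ii).

Let the signal (4) be accompanied by $n$ draws from $q_\theta^{a_jb}$, and the signal $j$ in (5) by $n$ draws from $q_\theta^{ba_j}$. Under $a_j$ in the first case, and under $b$ in the second, the ordinary and accompanying samples together consist of $n$ draws from $p_{a_j}$ and $n$ independent draws from $p_b$. Let $L$ be the product of $p_\theta$ over these $2n$ points. The full likelihoods are proportional to

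$$L\,Z_{a_jb}^{-n}\big(\varphi_{a_j}^2+R_j\varphi_b^2\big)\quad\text{and}\quad L\,Z_{ba_j}^{-n}\big(\varphi_b^2+\varphi_{a_j}^2/R_j\big),$$

and hence to each other. This replaces (6) and gives (iii).

The accompanying sample adds at most $2\Lambda\sqrt n\,d$ to the right side of (ii). With $r=3\sqrt{\delta/n}$, the side observation therefore has Hellinger distance at most

$$(1+\sqrt2/e+6\Lambda\sqrt\delta)\,d\le\sqrt3\,d.$$

The proof of theorem 4.1 now applies. When $z<1$, the two-point argument for (7) is used in the original model. ∎

So far the unfavorable model depends on $n$. The loss persists for a single model and a single parameter value. We use the entropy condition

$$c_1r^{-\gamma}\le\log N(r)\le c_2r^{-\gamma}\quad\text{for all small }r,\qquad c_1,c_2,\gamma>0. \tag{8}$$

A maximal $\rho$-separated set gives a covering by balls of radius $\rho$, so that

$$\log N(r)-\log N(\rho)\le\log N(r,\rho)\le\log N(r). \tag{9}$$

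**Theorem 4.3:** *Suppose that $\Theta$ satisfies (8) and is a bi-Lipschitz image of a convex subset of a normed space. Let $0<\varepsilon_n\to0$. There is a likelihood procedure for which $d(T_n,\theta)/\varepsilon_n$ is bounded in probability, at each $\theta$ in each model of $\mathscr H$, if and only if*

$$\liminf_{n\to\infty}\ n^{1/2-\gamma/4}\,\varepsilon_n>0.$$

*In particular, no such rate exists when $\gamma\ge2$.*

*Proof:* Sufficiency follows from theorem 3.2. Suppose that the lower limit is zero, and restrict $n$ to a subsequence which realizes it. Let $\rho_n$ be the geometric mean of $\max(\varepsilon_n,n^{-1/2})$ and $\min(1,n^{-1/2+\gamma/4})$. Then

$$\rho_n\to0,\qquad\rho_n/\varepsilon_n\to\infty,\qquad n\rho_n^2\to\infty,\qquad n\rho_n^2=o(n^{\gamma/2}).$$

Start with any point $\theta_0$ and $s_0=1$. Given $\theta_{k-1}$ and $s_{k-1}$, a contraction of the convex set gives a bi-Lipschitz copy $\Theta'$ of $\Theta$ inside $B(\theta_{k-1},s_{k-1}/2)$. This copy is connected and satisfies (8) with other constants. By (9), lemma 4.1 applies to it with $r=1/(2\sqrt n)$ and $\rho=\rho_n$ for all large $n$.

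Choose such an $n_k$, with corresponding values $r_k\le s_{k-1}/4$ and $z_k\ge k+1$. Let $g^k$ be the resulting instrument and $\theta_k$ its center, and put $s_k=r_k/64$. The balls $B(\theta_k,s_k)$ decrease to a point $\theta$. The signal probabilities of $g^k$ vanish outside $B(\theta_{k-1},s_{k-1})$, and all earlier instruments are constant on that ball.

Add to the Gaussian model a side observation which uses $g^k$ with probability $r_k^2$, $k\ge1$, and is blank otherwise. The shells $\{r_k<d(\cdot,\theta_k)<2r_k\}$ are disjoint in $\ell^2$. Moreover $r_k|\varphi_{\theta_k}(s)-\varphi_{\theta_k}(t)|$ is at most the length of the part of the segment $[s,t]$ lying in the $k$-th shell. These quantities therefore add up to at most $d(s,t)$. By (ii), the side observation has Hellinger distance at most

$$\Big(1+\sqrt2\sum_ke^{-z_k}\Big)d\le\sqrt3\,d,$$

and the model belongs to $\mathscr H$.

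Consider $n_k$ observations drawn under $\theta_k$. Since $\sum_{i\ge k}r_i^2\le1/(2n_k)$, with probability at least $1/8$ the instrument $g^k$ is used exactly once and no later instrument is used. If $g^k$ then gives a signal, the earlier instruments only multiply the likelihood by a positive constant. By (i) and (iii),

$$P_{\theta_k}\{d(T_{n_k},\theta_k)\ge\rho_{n_k}/4\}\ge1/32.$$

Finally, $h(P_\theta^{n_k},P_{\theta_k}^{n_k})\le2\sqrt{n_k}\,s_k=1/64$ and $s_k\le\rho_{n_k}/8$. By (1), $P_\theta\{d(T_{n_k},\theta)\ge\rho_{n_k}/8\}\ge1/64$ for every $k$. Hence $d(T_n,\theta)/\varepsilon_n$ is not bounded in probability. ∎

## 5. Examples

For comparison we recall what is possible without the likelihood principle [3, 12]. Suppose that $\log N(\rho/2,\rho)\le n\varepsilon^2$ for all $\rho\ge\varepsilon$. Then each model in $\mathscr H$ has an estimator whose error exceeds $C(\varepsilon+\sqrt{\log(1/\delta)/n})$ with probability at most $\delta$, where $C$ is absolute. Throughout this section $\delta\le1/18$.

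**Example 1.** Let $\Theta$ be the unit ball of $\mathbb R^D$, and let $n\ge D\log(D/\delta)$. Then, with absolute constants,

$$\varepsilon^*(n,\delta)^2\asymp\frac{D\log(D/\delta)}{n}.$$

The upper bound follows from theorem 4.1 and $N(r,\rho)\le(1+2\rho/r)^D$. For the lower bound, use $N(r,\rho)\ge(\rho/r)^D$, valid for $\rho\le1$. The choice $n\rho^2=D\log(D/\delta)/108$ gives $\log N(48\sqrt{\delta/n},\rho)\ge27n\rho^2$ once $D/\delta$ exceeds an absolute constant. The remaining cases follow from (7).

Unrestricted estimators achieve $(D+\log(1/\delta))/n$. The likelihood principle thus costs a factor $\log D$ at fixed confidence, and it turns the sum of $D$ and $\log(1/\delta)$ into a product.

**Example 2.** Let $\Theta$ be connected and satisfy (8). For large $n$, uniformly in $\delta$,

$$\varepsilon^*(n,\delta)\asymp\min\{1,\ n^{-1/2+\gamma/4}\,\delta^{-\gamma/4}\}.$$

The upper bound is theorem 3.2. For the lower bound, let $\rho$ be a small multiple of the right side and $r=48\sqrt{\delta/n}$. Then $\rho/r\to\infty$ uniformly in $\delta$, so (9) gives $\log N(r,\rho)\ge\frac12c_1r^{-\gamma}\ge27n\rho^2$.

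For every $\gamma>0$ this is worse, by a power of $n$, than the unrestricted rate $n^{-1/(2+\gamma)}$. The dependence on $1/\delta$ is polynomial instead of logarithmic.

**Example 3.** Let $\Theta$ be the set of densities on $[0,1]^k$ with values in $[1/2,2]$ which lie in a sufficiently large Hölder ball of smoothness $\beta$. This set is convex, and on it the Hellinger distance is equivalent to the $L^2$ distance. It is classical that (8) holds with $\gamma=k/\beta$ (compare [11]).

The usual rate $n^{-\beta/(2\beta+k)}$ is replaced, for likelihood procedures over $\mathscr H$, by $n^{-1/2+k/(4\beta)}$ when $\beta>k/2$. There is no rate when $\beta\le k/2$. For Lipschitz densities on an interval, $n^{-1/3}$ becomes $n^{-1/4}$. By theorem 4.2, the worst-case loss already occurs in models which supply the ordinary sample from the density together with some additional information.

## 6. Conditions for consistency of likelihood procedures

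Now let $\Theta$ be any compact metric space. Let $\mathscr V$ be the class of models with

$$0<\|P_s-P_t\|\le d(s,t)\qquad(s\ne t).$$

For a prior $\lambda$ and a point $\theta$, consider the condition

$$\lim_{r\to0}\ r\log\lambda(B(\theta,r))=0. \tag{10}$$

**Theorem 6.1** (SCHWARTZ): *If (10) holds, the Bayes procedure for $\lambda$ is consistent at $\theta$ in every model of $\mathscr V$.*

*Proof:* The proof of theorem 6.3 in [15] shows that the posterior mass of the complement of an open neighborhood $V$ of $\theta$ tends to zero in probability, under two conditions. There must be a uniformly consistent test of $\theta$ against $V^c$. There must also be numbers $r_n=o(1/n)$ with $\lambda\{t\in V:\|P_t-P_\theta\|<r_n\}^{1/n}\to1$.

For the first condition, compactness and identifiability give finitely many events whose probabilities separate $\theta$ from $V^c$ by a fixed margin. Their empirical frequencies furnish the test. For the second, (10) gives $\lambda(B(\theta,c/n))^{1/n}\to1$ for each $c>0$, and we let $c$ tend to zero slowly. ∎

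For the converse it is enough to consider models in $\mathscr V$ with a countable sample space and strictly positive probabilities $p_x(\theta)$. Write

$$K(s,t)=\sum_xp_x(s)\log\frac{p_x(s)}{p_x(t)}.$$

Such a model is *of type W* if every $P_\theta$ has finite entropy. When $\Theta$ is an interval it then satisfies WALD's assumptions [16], so maximum likelihood is consistent everywhere. The model is *of type S* if $K$ is finite and continuous on $\Theta\times\Theta$. It then satisfies the assumptions of SCHWARTZ's theorem 6.2, so every prior of full support is consistent everywhere.

**Theorem 6.2:** *Let $T$ be a likelihood procedure, and suppose there is a point $b$ at which $T$ is consistent in all models of type S. Then there is a prior which satisfies (10) at every point at which $T$ is consistent in all models of type W.*

The proof needs some preparation. From here on, instruments have strictly positive Lipschitz probabilities, whose logarithms are then also Lipschitz. Write $p\oplus_wg$ for the mixture which uses $g$ with probability $w$ and $p$ otherwise. Define

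$$\chi(g)=\sup_{s\ne t}\frac{\|g(s)-g(t)\|}{d(s,t)}+\max_{s,t}K_g(s,t),$$

so that $\chi(p\oplus_wg)\le\chi(p)+w\chi(g)$. Fix $\varepsilon>0$, and say that $T$ *errs at* $(\theta,n)$ in an instrument if $P_\theta\{d(T_n,\theta)>\varepsilon\}\ge1/40$.

We shall twice use the following *iteration*. Begin with the instrument having a single outcome. Suppose that at step $k$ we can mix in an instrument with weight $1/n_k$, where $n_k$ may be taken arbitrarily large, so that $T$ errs at $(\theta,n_k)$. After this step mix in, with very small weight, a coin with success probability $(1+d(\cdot,t_k))/(2+\Delta)$, where $\{t_k\}$ is dense in $\Theta$. Arrange that all the weights following $1/n_k$ add up to less than $1/(80n_k)$.

The limit is a model with countably many outcomes. Each instrument has in it a positive weight, no larger than its initial weight. The coins make the model identifiable. In a sample of size $n_k$ the later instruments are used with probability at most $1/80$, so $T$ is not consistent at $\theta$ in the limit model.

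The first lemma is an argument of the "locking sequence" kind used by BLUM and BLUM [7].

**Lemma 6.1:** *Under the hypothesis of theorem 6.2, for each $\eta\in(0,1)$ there is an instrument $q$ with $\chi(q)<\eta$ and the following property. Whenever $\chi(g_n)=o(n)$, there are only finitely many $n$ for which $T$ errs at $(b,n)$ in $q\oplus_{1/n}g_n$.*

*Proof:* Otherwise the iteration can be carried out at $b$, keeping the sum of all the increments $w\chi(g)$ below $\eta$. The limit model belongs to $\mathscr V$. Its divergence $K$ is a uniformly convergent series of continuous functions, so the model is of type S. This contradicts the hypothesis. ∎

The next lemma takes the place of (2). It allows one observation under $b$ to imitate a whole sample under $a$. Say that an instrument has *complexity at most* $J$ if it has at most $J$ outcomes and the logarithms of its probabilities are $J$-Lipschitz. The constants in $O(\cdot)$ below depend only on $\Delta$ and on bounds for the complexities of $p$ and $q$.

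**Lemma 6.2:** *Let $p$ be an instrument and $a,b\in\Theta$. Call the vector of counts $u=(u_x)$ of $n-1$ draws typical if $|u_x-np_x(a)|\le n^{2/3}$ for all $x$. Under $a$ the counts are typical with probability $1-O(n^{-1/3})$. For large $n$, let $\pi$ be their conditional law given this event. There are an instrument $(\alpha_u)$, indexed by the typical vectors, and a positive function $F$, such that*

$$\alpha_u(b)=\pi(u),\qquad\prod_xp_x^{u_x}\propto\alpha_uF,$$

*and such that $\log\alpha_u$ and $\log F+nK_p(a,\cdot)$ are $O(n^{2/3})$-Lipschitz.*

*Proof:* The first assertion is Chebyshev's inequality. Put

$$D_u=\prod_x\big(p_x/p_x(b)\big)^{u_x-np_x(a)},\qquad \bar D=\sum_u\pi(u)D_u .$$

These functions equal 1 at $b$, and their logarithms are $O(n^{2/3})$-Lipschitz. Take $\alpha_u=\pi(u)D_u/\bar D$ and $F=\bar D\,e^{-nK_p(a,\cdot)}$. ∎

Given instruments $p,q$ and a point $a$, apply lemma 6.2 to $(p,a,b)$ to obtain $\pi,\alpha_u,F$, and to $(q,b,a)$ to obtain $\pi',\beta_v,G$. Let $R$ be the multiple of $G/F$ whose maximum is $1/n$. Take $\varphi_a$ with radius $r=1/n$. Define an instrument $g=g[p,q,a,n]$ by

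$$g_v=\tfrac13\beta_v(\varphi_a+R),$$

with one further outcome taking the remaining probability, which is at least $1/3$.

**Lemma 6.3:** *Put $H=\max K_p(a,\cdot)+\chi(q)$. The instrument $g$ has at most $n^{O(1)}$ outcomes, $\log R$ is $O(n)$-Lipschitz, and*

$$\log(1/R)\le n\big(H-K_p(a,\cdot)\big)+O(n^{2/3}), \tag{11}$$

$$\|g(s)-g(t)\|\le\tfrac23|\varphi_a(s)-\varphi_a(t)|+O(n^{2/3})\,d(s,t), \tag{12}$$

$$\max K_{p\oplus_{1/n}g}(a,\cdot)\le H+O(n^{-1/3}). \tag{13}$$

*Proof:* There are only polynomially many count vectors. The function $\log R$ differs from $n(K_p(a,\cdot)-K_q(b,\cdot))$ by an $O(n^{2/3})$-Lipschitz function. Hence it is $O(n)$-Lipschitz, and comparison with the point where $R=1/n$ gives (11).

Since $R\le1/n$, the function $R$ is itself $O(1)$-Lipschitz. Also $\|\beta(s)-\beta(t)\|=O(n^{2/3})d(s,t)$. Both facts follow from $|x-y|\le\max(x,y)|\log(x/y)|$, and together they give (12).

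For every outcome $y$ we have $\log(g_y(a)/g_y(\theta))\le\log(1/R(\theta))+O(n^{2/3})$. The same bound holds for $K_g(a,\theta)$. Divide it by $n$, add $K_p(a,\theta)$ and use (11) to obtain (13). ∎

The cancellation of $K_p(a,\theta)$ in the last step is what keeps the divergences small through infinitely many steps.

*Proof of theorem 6.2:* Let $A$ be the set of points at which $T$ is consistent in all models of type W. Fix $\varepsilon>0$ and $\eta\in(0,1)$. For each $k\ge1$ take $q_k$ from lemma 6.1 with $\chi(q_k)<\eta2^{-k}$.

*Step 1.* Let $a\in A$ with $d(a,b)>2\varepsilon$. Attempt the iteration at $a$, mixing into the current instrument $p$ at step $k$ the instrument $g[p,q_k,a,n_k]$. By taking $n_k$ large and the weights of the coins small, we can ensure three things.

First, by (13), $\max K_p(a,\cdot)$ increases by less than $2\eta2^{-k}$ at step $k$, and so stays below $2\eta$.

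Second, the entropy increases by $O(n_k^{-1}\log n_k)$ plus the contribution of the coin, and these increments are summable.

Third, the intervals $[1/n_k,2/n_k]$ are disjoint. At step $k$, the quantity $n_k^{-1}|\varphi_a(s)-\varphi_a(t)|$ is the length of the part of the $k$-th interval lying between $d(s,a)$ and $d(t,a)$. So the first terms of (12), with their weights, add up to at most $\frac23d(s,t)$. The other terms and the coins can be kept below $\frac13d(s,t)$.

If the iteration never stopped, it would produce a model of type W (by Fatou's lemma for the entropy) in which $T$ is not consistent at $a$. So it stops. That is, there are integers $k,J$ and an instrument $p$ of complexity at most $J$ such that

$$\max K_p(a,\cdot)\le2\eta,\quad\text{and for no }n\ge J\text{ does }T\text{ err at }(a,n)\text{ in }p\oplus_{1/n}g[p,q_k,a,n]. \tag{14}$$

Let $A(\varepsilon,\eta,k,J)$ be the set of points $a\in A$ with $d(a,b)>2\varepsilon$ for which such a $p$ exists.

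*Step 2.* We claim that for all large $n$, every $4/n$-separated subset of $A(\varepsilon,\eta,k,J)$ has fewer than $e^{4\eta n}$ points.

Suppose that for infinitely many $n$ there is such a subset $a_1,\dots,a_M$ with $M\ge e^{4\eta n}$. For each $j$ take $p$ from (14), and let $\pi_j,\alpha^j,\beta^j,F_j,G_j,R_j$ be the objects constructed from $p,q_k,a_j,n$. The law $\pi'$ does not depend on $j$. By (11), $1/R_j\le e^{3\eta n}$ for large $n$, uniformly in $j$. Define an instrument $\tilde g$ by

$$\tilde g_{j,u}=\sigma_j\alpha^j_u,\qquad\sigma_j=\frac{1+\varphi_{a_j}/R_j}{3M},$$

with one further outcome. At any point at most one $\varphi_{a_j}$ is nonzero, so the further outcome has probability between $1/3$ and $2/3$.

We check that $\chi(\tilde g)=O(n^{2/3})$. Each $\sigma_j$ is $O(ne^{-\eta n})$-Lipschitz, and $\sigma_j(s)\ne\sigma_j(t)$ for at most two values of $j$. This bounds the total variation term. For the divergence,

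$$\log\frac{\tilde g_{j,u}(s)}{\tilde g_{j,u}(t)}\le O(n^{2/3})+\log\Big(1+\frac{\varphi_{a_j}(s)}{R_j(s)}\Big).$$

The last term is $O(n)$. It is nonzero for at most one $j$, and that $j$ has probability $\sigma_j(s)\le e^{-\eta n}$. This proves the bound on $\chi(\tilde g)$.

Compare two samples of size $n$. The first is drawn under $a_j$ in the mixture (14), and the second under $b$ in $q_k\oplus_{1/n}\tilde g$. In each, the new instrument is used exactly once with probability at least $1/e$. Given this, the other $n-1$ counts are typical with probability at least $1/2$.

Suppose that the first sample has counts $u$ and new outcome $v$, and the second has counts $v$ and new outcome $(j,u)$. Their likelihoods are proportional to

$$\alpha^j_u\beta^j_v\,F_j\,(\varphi_{a_j}+R_j)\qquad\text{and}\qquad\alpha^j_u\beta^j_v\,G_j\,(1+\varphi_{a_j}/R_j),$$

and hence to each other. The first configuration has probability at least $\pi_j(u)\pi'(v)/(6e)$, and the second at least $\pi_j(u)\pi'(v)/(6eM)$.

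Let $(u,v)$ have law $\pi_j\times\pi'$, and let $\kappa_j$ be the probability that the estimate from this common likelihood lies farther than $\varepsilon$ from $b$. Since $d(a_j,b)>2\varepsilon$, (14) gives $(1-\kappa_j)/(6e)<1/40$. Hence $\kappa_j>1/2$ for every $j$. In the second sample the error therefore exceeds $\varepsilon$ with probability at least $1/(12e)>1/40$. This happens for infinitely many $n$, contrary to lemma 6.1, and the claim is proved.

*Step 3.* Let $\varepsilon$ and $\eta$ range over $\{1/2,1/3,\dots\}$, and enumerate the nonempty sets $A(\varepsilon,\eta,k,J)$ as $A_1,A_2,\dots$. Let $\lambda_{i,n}$ be uniform on a maximal $4/n$-separated subset of $A_i$. Let $\lambda$ be proportional to the sum of a unit mass at $b$ and $\sum_{i,n}2^{-i}n^{-2}\lambda_{i,n}$.

Condition (10) is evident at $b$. For any other $a\in A$ and each $\eta$, steps 1 and 2 give a constant $c>0$ such that

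$$\lambda(B(a,4/n))\ge cn^{-2}e^{-4\eta n}\quad\text{for all large }n.$$

Thus $\liminf_{r\to0}r\log\lambda(B(a,r))\ge-16\eta$ for every $\eta$, which is (10). ∎

Theorems 6.1 and 6.2 together show that, as regards consistency over $\mathscr V$, the Bayes procedures form a complete class among likelihood procedures.

**Theorem 6.3:** *For any subset $A$ of a compact metric space $\Theta$, the following are equivalent.*

*(i) Some likelihood procedure is consistent at every point of $A$ in every model of $\mathscr V$.*

*(ii) Some Bayes procedure has this property.*

*(iii) Some prior satisfies (10) at every point of $A$.*

*Proof:* Theorem 6.1 shows that (iii) implies (ii), and (ii) implies (i). If (i) holds and $A$ is nonempty, theorem 6.2 with any $b\in A$ gives (iii). ∎

**Corollary to theorem 6.3:** *Let $\omega$ be continuous, concave and strictly increasing on $[0,1]$, with $\omega(0)=0$. There is a likelihood procedure which is consistent everywhere, in all identifiable models on $[0,1]$ with $\|P_s-P_t\|\le\omega(|s-t|)$, if and only if*

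$$\omega(u)\log(1/u)\to0\qquad(u\to0). \tag{15}$$

*When (15) holds, the Bayes procedure for the uniform prior has this property. When it fails, every likelihood procedure is inconsistent at some point in one of these models which is of type W or of type S.*

*Proof:* Take $d(s,t)=\omega(|s-t|)$. The ball of radius $\omega(u)$ has Lebesgue measure at least $u$, so (15) implies (10) everywhere for the uniform prior. Conversely, any prior satisfies $\lambda([\theta-u,\theta+u])=O(u)$ at Lebesgue almost every $\theta$, and at such a point (10) implies (15). Apply theorems 6.1 and 6.2. ∎

Condition (15) fails for $\omega(u)=1/\log(e^2/u)$. This answers the question raised in the introduction. On $[0,1]$, maximum likelihood is consistent in every model of type W, and the Bayes procedure for the uniform prior is consistent in every model of type S, but no likelihood procedure is consistent in all models of both types.

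All the lower bounds above concern one procedure used across a class of experiments, which is the setting in which the likelihood principle has force. They do not restrict a statistician who chooses the prior after seeing the model. Nor do they conflict with the usual posterior rates [9] in classes where the Kullback–Leibler divergence is controlled by the Hellinger distance. They show that once this control is dropped, neither another prior nor any other function of the likelihood recovers those rates.
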